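# Zeroth-Order Optimization Meets Rearrangement: A Short Convergence Proof for Ranking Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

ZO-RankSGD (Tang et al., 2024) minimizes a smooth function using an oracle that ranks the best $k$ of $m$ query points. We give a short analysis of this algorithm, in which one application of the rearrangement inequality replaces the Gaussian integral calculations of the original proof. For complete rankings we obtain the main theorem of Tang et al., with their unspecified constant $C_d$ equal to $2d$ and the whole bound improved by the factor $\sqrt\pi/2$. Their theorem is stated for all $(m,k)$, and we show that in this generality it is false. It fails for $(m,k)=(3,1)$, and it fails by an unbounded factor for $k=1$ as $m\to\infty$. Our argument gives a corrected bound for every $(m,k)$, which keeps the rate $\mathcal O(\sqrt{d/T})$ and whose variance term is asymptotically exact in high dimension.

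## 1 Introduction

People can often order a few alternatives without being able to score them. This motivates optimization methods that see the objective only through rankings. Tang et al. (2024) proposed such a method, ZO-RankSGD, with a guarantee for smooth non-convex functions. Their proof breaks a ranking into pairwise comparisons and studies each comparison through several pages of Gaussian integrals. We keep the ranking whole and use one property of it: sorting maximizes a weighted sum.

**Problem formulation.** The goal is to minimize $f:\mathbb R^d\to\mathbb R$ through the following oracle, where $m\ge2$ and $1\le k\le m$.

**Definition 1** ($(m,k)$-ranking oracle). On receiving $m$ points, the oracle lists the indices of the $k$ points with the smallest values of $f$, best first. The ranking is *complete* if $k\ge m-1$, and *partial* otherwise.

At a point $x$, draw independent $\xi_1,\dots,\xi_m\sim\mathcal N(0,I_d)$ and query the points $x+\mu\xi_i$. Let $\mathcal E$ consist of the pairs $(i,j)$ such that $i$ is listed and $j$ is listed later or not at all. Thus $|\mathcal E|=k(2m-k-1)/2$. ZO-RankSGD iterates, with fresh samples at each step,

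$$x_t=x_{t-1}-\eta\, g(x_{t-1}),\qquad g(x)=\frac1{|\mathcal E|}\sum_{(i,j)\in\mathcal E}(\xi_j-\xi_i).\tag{1}$$

**The original guarantee.** Let $N(\mathcal E)$ count the ordered pairs of distinct edges with a common endpoint. Put $B_{ij}=\operatorname{Sign}\big(f(x+\mu\xi_i)-f(x+\mu\xi_j)\big)(\xi_i-\xi_j)$ and

$$M_1=\sup_x\|\mathbb E B_{12}\|^2,\qquad M_2=\sup_x\mathbb E\langle B_{12},B_{13}\rangle,\qquad V_0=\frac{2d}{|\mathcal E|}+\frac{N(\mathcal E)}{|\mathcal E|^2}M_2+M_1 .$$

Under Assumption 1 below, Theorem 1 of Tang et al. (2024) asserts that for all $\eta,\mu>0$ and $T\ge1$,

$$\mathbb E\Big[\min_{0\le t<T}\|\nabla f(x_t)\|\Big]\le\frac{f(x_0)-f^*}{\eta T}+C_d\,\mu L+\frac{\eta L}2V_0,\tag{2}$$

where $C_d$ depends on $d$ alone.

### 1.1 Related works

**Optimization with comparison oracles.** A common approach bounds the probability that a comparison disagrees with the sign of the directional derivative (Saha et al., 2021; Ren et al., 2026). The shortest argument we know, and the closest to ours, is that of Wang et al. (2025). They analyze a method with one comparison per step through the scalar inequality $a\operatorname{Sign}(a+r)\ge|a|-2|r|$. Our key inequality (7) is its counterpart for a whole ranking. The scalar inequality could also be applied edge by edge to a complete ranking. That does not suffice for a partial ranking, where the sample determines which pairs are compared.

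**Rank-weighted search.** The estimator (1) is a weighted recombination in the sense of evolution strategies. Our constants $\kappa$ and $\sigma$, and the radial decomposition used in our counterexamples, are classical in the study of these strategies on quadratics (Arnold, 2006; Akimoto et al., 2020). Ye (2025) treats another rank-weighted method on smooth functions, using high-probability bounds for order statistics and a gradient-dependent step size.

**Contributions in this work.**

1. **A short proof.** We prove (2) for complete rankings with $C_d=2d$. The descent estimate, which is the main part of the original proof, takes a few lines. No lemma of Tang et al. (2024) is assumed.
2. **A correction for partial rankings.** We do not prove (2) for all $(m,k)$, because it is false. We give two counterexamples, and the same short argument yields a replacement valid for every $(m,k)$.

**Notations.** We set $\operatorname{Sign}(a)=1$ for $a\ge0$ and $\operatorname{Sign}(a)=-1$ for $a<0$. Unmarked vector norms are Euclidean. We write $z_{(1)}\le\dots\le z_{(m)}$ for the order statistics of independent standard normal variables $z_1,\dots,z_m$.

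**Paper organization.** Section 2 studies the estimator, Section 3 states the convergence theorem, and Section 4 presents the counterexamples. The proofs are in the Appendix. The convergence proof is entirely contained in Appendix A.

## 2 Descent directions from sorted weights

**Assumption 1.** The function $f$ is of class $C^2$, with $\|\nabla^2f\|\le L$ and $f\ge f^*$ everywhere.

Smoothness is used only through

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2.\tag{3}$$

Tang et al. (2024) define edges by strict inequalities and count them exactly, which presupposes that ties have probability zero. We need this convention only for Lemma 3(a) and Theorem 1(a). Appendix C proves (2) for complete rankings without it.

### 2.1 From a ranking to a vector of weights

Collecting terms in (1), as in Appendix A of Tang et al. (2024), the sample of rank $j$ receives the weight

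$$w_j=\frac{2j-m-1}{|\mathcal E|}\quad(j\le k),\qquad w_j=\frac{k}{|\mathcal E|}\quad(j>k).$$

These weights are nondecreasing in $j$. Hence $g(x)=\sum_ic_i\xi_i$, where $c$ is a rearrangement of $w$ ordered like the values $f(x+\mu\xi_i)$. The cases $k=m-1$ and $k=m$ give the same graph and the same weights. Define

$$\kappa=\mathbb E\sum_jw_jz_{(j)},\qquad\sigma=\|w\|.$$

Every edge has two endpoints, every degree is at most $m-1$, and $|\mathcal E|\ge k(m-1)/2$. Therefore

$$\|w\|_1\le2,\qquad\|w\|_\infty\le2/k,\qquad\sigma^2\le4/k.\tag{4}$$

**Lemma 1.** For every $x$,
$$\mathbb E\langle\nabla f(x),g(x)\rangle\ge\kappa\|\nabla f(x)\|-C\mu L,$$
where (a) $C=2d$ for complete rankings, and (b) $C=4d+8\log m$ for every $(m,k)$.

**Lemma 2.** We have (a) $\kappa=2/\sqrt\pi$ for complete rankings, and (b) $\kappa\ge2/\sqrt\pi$ for every $(m,k)$.

### 2.2 Second moment of the estimator

**Lemma 3.** For every $x$ we have $\mathbb E\|g(x)\|^2\le V$, where (a) $V=V_0$ for complete rankings, and (b) $V=\sigma^2\big(\sqrt d+\sqrt{2k\log m}\big)^2$ for every $(m,k)$.

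**Discussion on Lemma 3.** Part (a) is the usual second-moment expansion of a U-statistic (Hoeffding, 1948), which Tang et al. (2024) also use. They apply it to all $(m,k)$, treating each edge vector as a copy of $B_{12}$ and disjoint edges as independent. This is justified when the undirected graph is fixed before sampling. For a partial ranking only the shape of the graph is fixed: its high-degree vertices are the samples with the smallest values. This selection changes both the mean and the second moment of $g(x)$.

## 3 Convergence of ZO-RankSGD

**Theorem 1.** Under Assumption 1, for all $\eta,\mu>0$ and $T\ge1$, the iterates (1) satisfy

$$\mathbb E\Big[\min_{0\le t<T}\|\nabla f(x_t)\|\Big]\le\frac1\kappa\left(\frac{f(x_0)-f^*}{\eta T}+C\mu L+\frac{\eta L}2V\right),\tag{5}$$

where $\kappa\ge2/\sqrt\pi>1$ and the constants may be chosen as follows.

(a) For complete rankings, $C=2d$ and $V=V_0$. In particular, (2) holds with $C_d=2d$.

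(b) For every $(m,k)$,
$$C=4d+8\log m,\qquad V=\sigma^2\big(\sqrt d+\sqrt{2k\log m}\big)^2\le\frac{8d}k+16\log m.$$

**Corollary 1.** With $\eta=1/\sqrt{dT}$ and $\mu=\sqrt{d/(C^2T)}$, the right side of (5) is at most
$$\Big(f(x_0)-f^*+L+\frac{LV}{2d}\Big)\sqrt{\frac dT}.$$
This is $\mathcal O(\sqrt{d/T})$ for each fixed $(m,k)$, and uniformly over all $(m,k)$ with $\log m\le d$.

**Effect of $m$ and $k$.** When $k\log m\le d$, part (b) gives $C\le12d$ and $V\le24d/k$. In this range, the $\mathcal O(d/k)$ variance predicted by Tang et al. (2024) is correct.

**Remark 1.** Suppose that the pairs to be compared form any nonempty graph chosen before sampling, and that the oracle only orients its edges. Then (2) holds with $C_d=2d$. Indeed, Lemmas 1(a) and 2(a) with $m=2$ apply to each edge, and the proofs of Lemma 3(a) and Theorem 1 are unchanged. Thus our proof also covers the model implicit in the original calculation, for every $(m,k)$.

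## 4 Counterexamples for partial rankings

Take $f(x)=\|x\|^2/2$, with $f^*=0$ and $L=\eta=1$. Set

$$Q=\liminf_{\mu\downarrow0}\mathbb E\Big[\min_{0\le t<T}\|\nabla f(x_t)\|\Big],\qquad P=\frac{f(x_0)}T+\frac12\sup_{\mu>0}V_0 .$$

Inequality (2) would imply $Q\le P$, even if $C_d$ were allowed to depend on $m$ and $k$.

**Theorem 2.**

(a) Let $d=k=1$. For all large $m$ there are $x_0$ and $T$ with $P\le19$ and $Q\ge\kappa/8$, where $\kappa\sim\sqrt{2\log m}$.

(b) Fix $(m,k)$ and let $d\to\infty$. There are $x_0$ and $T$ with $f(x_0)/T=\mathcal O(\sqrt d)$ and $Q\ge\big(\frac{\sigma^2}{2\kappa}-o(1)\big)d$. For $(m,k)=(3,1)$,
$$Q\ge\Big(\frac{\sqrt\pi}3-o(1)\Big)d,\qquad P\le\Big(\frac7{12}+o(1)\Big)d.$$
Since $\pi>49/16$, we have $Q>P$ for large $d$.

**Discussion on Theorem 2.** By (a), no absolute constant factor repairs (2). By (b), it fails already for the smallest partial ranking. The examples also show that the variance term of Theorem 1(b) is sharp in these regimes. That theorem gives $Q=\mathcal O(\sqrt{\log m})$ in (a), and $Q\le\big(\frac{\sigma^2}{2\kappa}+o(1)\big)d$ in (b).

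## 5 Conclusion

The rearrangement inequality gives the descent property of ZO-RankSGD for all ranking oracles at once. It yields the original guarantee for complete rankings and a corrected guarantee for partial rankings. We have not classified the triples $(m,k,d)$ with $k\le m-2$ for which (2) happens to hold, and we do not claim that our constant $C$ is optimal.

## Appendix

### A Proof of convergence

The rearrangement inequality (Hardy et al., 1952, Theorem 368) states that, among all rearrangements $c$ of a given vector, one ordered like $y$ maximizes $\langle c,y\rangle$.

For the parts labeled (b) only, we also use a standard maximal inequality (Boucheron et al., 2013, Section 2.5). If $X_1,\dots,X_n$ are $\chi^2_d$ variables, with any dependence, then

$$\mathbb E\max_iX_i\le\big(\sqrt d+\sqrt{2\log n}\big)^2\le2d+4\log n.\tag{6}$$

Indeed, for $0<s<1$, Jensen's inequality gives $\exp(\frac s2\mathbb E\max_iX_i)\le n(1-s)^{-d/2}$. Hence $\mathbb E\max_iX_i\le\frac{2\log n}s+\frac d{1-s}$, and we minimize over $s$.

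**Proof of Lemma 1.** Let $a_i=\langle\nabla f(x),\xi_i\rangle$. By (3),
$$f(x+\mu\xi_i)=f(x)+\mu(a_i+r_i),\qquad|r_i|\le\tfrac{\mu L}2\|\xi_i\|^2.$$
Thus $c$ is ordered like $a+r$. Let $c^*$ be a rearrangement of $w$ ordered like $a$. The rearrangement inequality gives $\langle c,a+r\rangle\ge\langle c^*,a+r\rangle$, that is,

$$\langle\nabla f(x),g(x)\rangle=\langle c,a\rangle\ge\langle c^*,a\rangle-\langle c-c^*,r\rangle.\tag{7}$$

The $a_i$ are independent $\mathcal N(0,\|\nabla f(x)\|^2)$ variables, so $\mathbb E\langle c^*,a\rangle=\kappa\|\nabla f(x)\|$. We bound the last term of (7) using (4).

(a) We may take $k=m$. Then $\mathbb E\langle c-c^*,r\rangle\le\frac4m\mathbb E\|r\|_1\le2d\mu L$.

(b) By (6), $\mathbb E\langle c-c^*,r\rangle\le4\,\mathbb E\|r\|_\infty\le(4d+8\log m)\mu L$. ∎

**Proof of Lemma 2.** By the definition of the weights, $\kappa$ is the average of $\mathbb E[z_{(j)}-z_{(i)}]$ over the pairs with $i\le k$ and $j>i$.

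(a) All pairs occur, so $\kappa=\mathbb E|z_1-z_2|=2/\sqrt\pi$.

(b) Given $z_{(i)}=t$, the $m-i$ larger samples are distributed as independent normals conditioned to exceed $t$. Their excess over $t$ has density proportional to $e^{-ts-s^2/2}$ on $s>0$. Its mean $\psi(t)$ is decreasing, because $\psi'(t)$ is minus its variance. Therefore
$$\kappa=\frac{\sum_{i\le k}(m-i)\,\mathbb E\psi(z_{(i)})}{\sum_{i\le k}(m-i)}$$
is a weighted average of the first $k$ terms of a decreasing sequence. It is smallest for the complete ranking. ∎

**Proof of Lemma 3.** (a) Here $|\mathcal E|\,g(x)=\sum_{i<j}B_{ij}$, and $B_{ij}=B_{ji}$ almost surely. Expand the squared norm. The $|\mathcal E|$ diagonal terms have mean $2d$. The $N(\mathcal E)$ terms with one common index have mean at most $M_2$. The remaining terms, fewer than $|\mathcal E|^2$, have independent factors and mean at most $M_1$.

(b) The oracle has at most $m^k$ answers, so $c$ has at most $m^k$ possible values. For each fixed value $b$, the variable $\|\sum_ib_i\xi_i\|^2/\sigma^2$ is $\chi^2_d$. Bound $\|g(x)\|^2/\sigma^2$ by the maximum of these variables and apply (6). ∎

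**Proof of Theorem 1.** By (3) and Lemmas 1 and 3,
$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\eta\kappa\,\mathbb E\|\nabla f(x_t)\|+\eta C\mu L+\tfrac12\eta^2LV.$$
Sum over $0\le t<T$, use $f(x_T)\ge f^*$, and divide by $\eta\kappa T$. A minimum is at most an average, so (5) follows. The bounds on $\kappa$ and $V$ come from Lemma 2 and (4). Corollary 1 follows by substitution. ∎

### B Proof of Theorem 2

**The limit $\mu\downarrow0$.** For our quadratic, the oracle ranks the numbers $\langle x,\xi_i\rangle+\frac\mu2\|\xi_i\|^2$. Consider the *linearized run*, which starts at $x_0\neq0$, uses the same samples, and ranks $\langle x,\xi_i\rangle$ instead.

In this run, $c$ depends only on $z_i=\langle u,\xi_i\rangle$, where $u=x/\|x\|$. The components of the $\xi_i$ orthogonal to $u$ are independent of $z$. Hence $g(x)=Au+\sigma\zeta$, where $A=\sum_jw_jz_{(j)}$ and $\zeta$ is an independent standard Gaussian vector in $u^\perp$. The radii $R_t=\|x_t\|$ therefore satisfy

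$$R_t^2=(R_{t-1}-A_t)^2+\sigma^2Y_t,\tag{8}$$

where the pairs $(A_t,Y_t)$ are i.i.d., $\mathbb EA_t=\kappa$, and $Y_t\sim\chi^2_{d-1}$ (so $Y_t=0$ if $d=1$).

The variable $A$ has no atoms. So, almost surely, all $R_t$ are positive and the ranked numbers are distinct at every step. For fixed $T$, the true run then coincides with the linearized run once $\mu$ is small enough. Fatou's lemma gives $Q\ge\mathbb E\min_{t<T}R_t$.

**Proof of (a).** Here $w=(-1,\frac1{m-1},\dots,\frac1{m-1})$. Thus $\sigma^2\le2$ and $\kappa=\frac m{m-1}\mathbb Ez_{(m)}\sim\sqrt{2\log m}$.

By rearrangement, $A$ is a maximum of linear forms of norm $\sigma$, so it is $\sigma$-Lipschitz in $z$. The Gaussian Poincaré inequality $\operatorname{Var}F(z)\le\mathbb E\|\nabla F(z)\|^2$ (Boucheron et al., 2013, Section 3.7) gives $\operatorname{Var}A\le2$.

Take $m$ so large that $\kappa^2\ge128$. Put $x_0=\kappa/2$ and $T=\lceil\kappa^2/128\rceil\le\kappa^2/64$. Define
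$$v_t=(-1)^t\sum_{s=1}^t(-1)^s(A_s-\kappa).$$
By Kolmogorov's maximal inequality, the event $\max_{t\le T}|v_t|<\kappa/4$ has probability at least $1-32T/\kappa^2\ge1/2$. On this event, (8) and induction give $R_t=\kappa/2+v_t\ge\kappa/4$. Hence $Q\ge\kappa/8$.

On the other hand, $f(x_0)/T\le16$. Cauchy–Schwarz gives $M_1,M_2\le2$, and $N(\mathcal E)\le|\mathcal E|^2$. So $V_0\le6$ and $P\le19$. ∎

**Proof of (b).** Implied constants may depend on $m$ and $k$. Take $T=\lceil d^{3/2}\rceil$ and
$$\|x_0\|=R:=\frac{\mathbb EA^2+\sigma^2(d-1)}{2\kappa}=\frac{\sigma^2d}{2\kappa}+\mathcal O(1).$$
Then $f(x_0)/T=\mathcal O(\sqrt d)$. Let $D_t=R_t^2-R^2$. By (8), conditionally on the past, $D_t$ has variance $\mathcal O(R_{t-1}^2+d)$ and mean
$$D_{t-1}-2\kappa(R_{t-1}-R)=\Big(1-\frac{2\kappa}{R_{t-1}+R}\Big)D_{t-1}.$$
For large $d$ the factor in parentheses lies in $[0,1]$.

Fix $\varepsilon\in(0,1)$, and let $\tau$ be the first time that $|D_t|>\varepsilon R^2$. Before $\tau$ we have $R_t\le2R$, so each step increases $\mathbb ED_{t\wedge\tau}^2$ by at most $\mathcal O(d^2)$. Since $D_0=0$,
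$$\mathbb P(\tau\le T)\le\frac{\mathbb ED^2_{T\wedge\tau}}{\varepsilon^2R^4}=\mathcal O\Big(\frac T{\varepsilon^2d^2}\Big)\to0.$$
As $\varepsilon$ is arbitrary, $Q\ge(1-o(1))R$.

Now let $(m,k)=(3,1)$, so that $w=(-1,\frac12,\frac12)$ and $\sigma^2=\frac32$. We have $\mathbb Ez_{(2)}=0$ and $\mathbb Ez_{(3)}=-\mathbb Ez_{(1)}=\frac3{2\sqrt\pi}$. Hence $\kappa=\frac9{4\sqrt\pi}$ and $\frac{\sigma^2}{2\kappa}=\frac{\sqrt\pi}3$.

It remains to bound $P$. For any random sign $S$ and standard Gaussian vector $\xi$, testing against unit vectors gives $\|\mathbb E[S\xi]\|\le1$. It follows that $M_1\le4$ and
$$\mathbb E[B_{12}\mid\xi_1]=U\xi_1-v,\qquad\|v\|\le1.$$
Here $U=2F(f(x+\mu\xi_1))-1$, where $F$ is the continuous distribution function of $f(x+\mu\xi_1)$. Thus $U$ is uniform on $[-1,1]$, and
$$\mathbb E\big[U^2\|\xi_1\|^2\big]\le\tfrac d3+\mathbb E\big|\|\xi_1\|^2-d\big|\le\tfrac d3+\sqrt{2d}.$$
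Given $\xi_1$, the vectors $B_{12}$ and $B_{13}$ are independent. So $M_2=\sup_x\mathbb E\|U\xi_1-v\|^2\le d/3+\mathcal O(\sqrt d)$, uniformly in $\mu$. Finally $|\mathcal E|=N(\mathcal E)=2$, whence $V_0=d+M_2/2+M_1\le7d/6+\mathcal O(\sqrt d)$. ∎

### C Complete rankings with ties

We show that (2) holds for complete rankings, with a larger $C_d\ge2d$, even if ties have positive probability and are broken arbitrarily. Lemmas 1 and 2 are unaffected by ties.

Call $x$ *steep* if $\|\nabla f(x)\|>C_d\mu L$. At a steep point, let $u=\nabla f(x)/\|\nabla f(x)\|$. By (3), a tie between samples 1 and 2 forces
$$|\langle u,\xi_1-\xi_2\rangle|\le\frac{\|\xi_1\|^2+\|\xi_2\|^2}{2C_d}.$$
By dominated convergence and rotation invariance, $\delta^2:=\mathbb E[\mathbf 1_{\rm tie}\|\xi_1-\xi_2\|^2]$ tends to $0$ as $C_d\to\infty$, uniformly in $f$, $\mu$ and the steep point $x$.

The vector that the pair $\{i,j\}$ contributes to (1) is within $2\delta$ in $L^2$ of both $B_{ij}$ and $B_{ji}$. All three have $L^2$ norm $\sqrt{2d}$. The expansion in Lemma 3(a) therefore gives $\mathbb E\|g(x)\|^2\le V_0+4\delta\sqrt{2d}$. Lemma 1 with $m=2$ gives $V_0\ge M_1\ge(\kappa-2d/C_d)^2$. Since $\kappa=2/\sqrt\pi>1$, we can choose $C_d$, depending on $d$ alone, so that $\mathbb E\|g(x)\|^2\le\kappa V_0$ at every steep point.

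Let $\tau$ be the first time that $x_t$ is not steep. Summing the one-step inequality only up to $\tau\wedge T$ gives
$$\mathbb E\sum_{t<\tau\wedge T}\big(\|\nabla f(x_t)\|-C_d\mu L\big)\le\frac{f(x_0)-f^*}{\eta}+\frac{T\eta L}2V_0.$$
The sum is at least $T\big(\min_{t<T}\|\nabla f(x_t)\|-C_d\mu L\big)$. This is clear if $\tau\ge T$. If $\tau<T$, the sum is nonnegative and the latter quantity is nonpositive. Dividing by $T$ proves (2). ∎
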